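# LOWER BOUNDS FOR CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION: P-COMPLETENESS OF THE NEAREST CORRELATION MATRIX AND CONDITIONAL OPTIMALITY OF $\sqrt\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few iterations can suffice for well-conditioned convex quadratic semidefinite optimization when an iteration may be any efficient parallel computation on the data. First, we prove that approximating the nearest correlation matrix is P-complete, even if the input has unit diagonal and entries in $[-1,1]$ and a Frobenius error of $1$ is tolerated. So, unless $\mathrm P=\mathrm{NC}$, the factor $\sqrt n$ in the interior-point bound cannot be replaced by a power of $\log n$. Second, we reduce any Boolean circuit with $T$ gates to a strongly convex problem of quasi-polynomial order with condition number $\kappa=O(T^2\log^4T)$, to be solved to relative accuracy $1/80$. Hence no algorithm with polynomial work has parallel time $\kappa^{1/2-\eta}$ times a polylogarithm of the input length, unless all circuits can be evaluated in parallel time $O(T^{1-\eta})$ with quasi-polynomial work. Accelerated gradient methods attain the exponent $1/2$.

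**Keywords.** Convex quadratic semidefinite optimization, nearest correlation matrix, iteration bound, condition number, P-completeness.

**Mathematics Subject Classification.** 90C22, 90C20, 90C60, 68Q17.

## INTRODUCTION

Write $S^n$ for the real symmetric matrices of order $n$ and $S^n_+$ for the positive semidefinite ones. The convex quadratic semidefinite optimization (CQSDO) problem is

$$
(P)\qquad \min\ C\bullet X+\tfrac12X\bullet\mathcal Q(X)\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0 .
$$

As in [25], $\mathcal Q$ is a self-adjoint positive semidefinite operator on $S^n$. If $\mathcal Q$ is positive definite, $\kappa$ denotes its condition number and $X^*$ the minimizer. The best-known example is the nearest correlation matrix (NCM) problem [15], which asks for the point of

$$
\mathcal E_n=\{X\in S^n_+:\ X_{ii}=1,\ i=1,\dots,n\}
$$

closest to a given $G\in S^n$. In that case $\mathcal Q$ is the identity.

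Bai, Wang and Luo [2] used Darvay's direction [8] to solve CQSDO problems, with $\mathcal Q$ given by a matrix, in $O(\sqrt n\log(n/\varepsilon))$ full Newton steps. For $m=0$, the accelerated projected gradient method reaches $\|X-X^*\|_F\le\varepsilon\|X^*\|_F$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ steps [22]. In experiments, Newton's method for the NCM problem needs only a few iterations [23]. Two questions follow. Could a better search direction give a polylogarithmic bound, at least for NCM problems with ordinary data? And could Newton systems improve the dependence on $\kappa$?

The classical lower bounds answer neither question. Oracle bounds [9, 21] do not apply to methods that read the matrix $\mathcal Q$. Indeed, without the cone constraint one linear system solves $(P)$. Linear optimization is P-complete [10], and so are some approximate and positive versions [24, 26]. These results need exact feasibility or exponentially small tolerances, because an error can double at every gate of the simulated circuit. They are compatible with a bound of $(\log n)^{O(1)}\log(1/\varepsilon)$ iterations.

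The closest earlier results known to us come from interactive proofs. Fortnow and Lund [11] gave public-coin proofs for P in which the verifier uses $O(\log^2T/\log\log T)$ space. Read as Markov decision processes, these give linear programs that stay hard at inverse-polynomial tolerance. Kalai, Raz and Regev [19] derived hard linear programs from no-signaling proofs. Both constructions have superpolynomial size, so they do not give P-completeness, and neither provides a sharp dependence on a condition number.

We give conditional negative answers to both questions, through two simulations in which errors add up instead of doubling.

* **Theorem 4.4.** Approximating the NCM within Frobenius distance $1$ is P-complete for inputs with unit diagonal and entries in $[-1,1]$. The proof also shows that, unless $\mathrm P=\mathrm{NC}$, the polynomial dependence on $1/\varepsilon$ in parallel algorithms for positive semidefinite programs [17] cannot be made polylogarithmic.
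* **Theorem 4.9.** A circuit with $T$ gates reduces to an instance with $m=0$, order $2^{O(\log^3T)}$ and $\sqrt\kappa\log(1/\varepsilon)=O(T\log^2T)$, where $\varepsilon$ may be taken to be $1/80$. Lowering the exponent of $\kappa$, with polynomial work and polylogarithmic dependence of the time on the input length, would give every circuit a polynomial parallel speed-up with quasi-polynomial work. We know of no such speed-up. This type of conclusion follows Condon's strict P-completeness [6].

Several ingredients are borrowed. The first reduction uses the line-by-line argument of the sum-check protocol [20], expander walks [1], and the idea of certifying the distance of a code by sums of squares [18]. Encodings of semidefinite systems by unit-norm constraints appear in [4]. The second reduction uses fingerprint vectors [5], reversible erasure [3], and the damped chain of [14].

Section 1 collects the tools. Section 2 introduces the two encodings, Section 3 turns them into CQSDO instances, and Section 4 proves the results. In each of these three sections, the first subsection concerns the NCM problem and the second concerns $\kappa$. The two arguments are independent and have separate notation. Section 5 concludes.

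Throughout, $E$ is an identity matrix, $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. Vectors carry the Euclidean norm, distances between matrices are Frobenius distances, and logarithms have base $2$.

## 1. PRELIMINARIES

### 1.1. CIRCUITS AND PARALLEL ALGORITHMS

**Definition 1.1.** A *circuit* with $T\ge4$ gates is a list of integer pairs with $0\le a(t),b(t)<t$ for $t=1,\dots,T$. Its *values* are $x^*_0=0$ and $x_t^*=1-x^*_{a(t)}x^*_{b(t)}$. Its *output* is $x_T^*$.

**Definition 1.2.** A *parallel algorithm* is a family of Boolean circuits of bounded fan-in, constructible in space logarithmic in their size. Its *work* is the size and its *time* is the depth. NC is the class of problems solvable with polynomial work in polylogarithmic time.

We call an iteration *parallelizable* if it takes polynomial work and polylogarithmic time on iterates of polynomial bit length. Matrix products and the solution of linear systems are examples [7].

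**Theorem 1.3** (see [12]).

(I) *Computing the output of a circuit is P-complete under logarithmic-space reductions.*

(II) *A function computable in space $s$, with $s$ at least logarithmic in the input length, has a parallel algorithm with work $2^{O(s)}$ and time $O(s^2)$.*

### 1.2. MATRICES AND THRESHOLD MAPS

Suppose that coordinates are indexed by bit strings. The *transform* of a set of $j$ bit positions acts on those positions by the Walsh–Hadamard matrix $2^{-j/2}((-1)^{u\cdot v})_{u,v\in\mathbb F_2^j}$ and leaves the other positions alone. It is symmetric and orthogonal, and it is rational when $j$ is even.

For a vector $\tau\ge0$, let $\mathrm{clip}_\tau$ be the projection onto the box $[-\tau,\tau]$, and put

$$
\sigma_\tau(y)=y-2\,\mathrm{clip}_\tau(y).
$$

This map acts on each coordinate with slopes $\pm1$. It is odd and nonexpansive, and $\sigma_{\lambda\tau}(\lambda y)=\lambda\sigma_\tau(y)$ for $\lambda>0$.

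**Lemma 1.4** (Margulis, Gabber and Galil; Thm. 8.2 in [16]). *For every $j$ there is an undirected $8$-regular multigraph on $\mathbb Z_j^2$, with neighbors given by fixed affine maps, whose adjacency matrix has norm at most $5\sqrt2$ on the vectors with zero sum.*

The next lemma is the standard construction of mutually unbiased bases.

**Lemma 1.5.** *Let $s\ge N$ be a power of $2$. In space $O(\log s)$ one can construct orthogonal matrices $U_1,\dots,U_N$ of order $s^2$ such that all entries of $U_i^TU_j$ are $\pm1/s$ whenever $i\ne j$.*

*Proof.* Choose distinct $\alpha_i\in\mathbb F_s$ and let $\mathrm{tr}$ be the trace to $\mathbb F_2$. For $u,v,a,b\in\mathbb F_s$ put
$$(U_i)_{(u,v),(a,b)}=s^{-1}(-1)^{\mathrm{tr}(\alpha_iuv+au+bv)}.$$
The entries of $U_i^TU_j$ are
$$s^{-2}\sum_{u,v}(-1)^{\mathrm{tr}((\alpha_i+\alpha_j)uv+(a+a')u+(b+b')v)}.$$
For $i=j$ this gives the identity. For $i\neq j$, the sum over $u$ vanishes for all but one $v$, and for that $v$ it is $\pm s$. $\square$

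## 2. THE NEW ENCODINGS

### 2.1. A MOMENT RELAXATION OF POLYNOMIAL SIZE

Fix a circuit. Let $\nu=\lceil\sqrt{\log T}\rceil\ge2$, let $\ell$ be the least integer with $\nu^\ell>T$, and let $q$ be the least power of $4$ with $q\ge4\ell\nu^3$. Since $\ell\le\nu^2+1$ and $\nu^\ell\le\nu T$, we have

$$
q=\nu^{O(1)},\qquad q^\ell=T^{O(1)},\qquad(\ell+\nu)\log q=O(\log T). \tag{2.1}
$$

Choose $\Omega\subset\mathbb F_q$ with $|\Omega|=\nu$, and identify $0,\dots,T$ with the first $T+1$ points of $\Omega^\ell$. Let $x=(x_1,\dots,x_T)$ range over $\mathbb F_2^T$, with the convention $x_0=0$. Define $f_t(x;\cdot)$ as the polynomial on $\mathbb F_q^\ell$, of degree below $\nu$ in each variable, that equals $x_i$ at the points $i\le t$ and vanishes on the rest of $\Omega^\ell$. For fixed $z$, each bit of $f_t(x;z)$ is an $\mathbb F_2$-linear form in $x$. Moreover, $f_t(x;z)$ is determined by $f_{t-1}(x;z)$ and $x_t$.

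The number $q^\ell$ is a square. Taking a power of order $O(\log\nu)$ of the graph in Lemma 1.4, we obtain a regular multigraph on $\mathbb F_q^\ell$ of degree $\nu^{O(1)}$. Its transition matrix $P$ is symmetric and has norm at most $1/(2\nu)$ on vectors with zero sum. By a *walk* we mean a walk with $\ell+2$ vertices in this graph, counted with multiplicity. By a *line* we mean an axis-parallel line in $\mathbb F_q^\ell$.

**Definition 2.1.** For $1\le t\le T$, a walk $\omega$ and a line $L$, the *view* $V(t,\omega,L)$ is the $\mathbb F_2$-span of the forms $x_{a(t)},x_{b(t)},x_t$ and the bits of $f_{t-1}(x;z)$ for $z\in\omega\cup L$. A real function of $x$ is *local* if it is determined by the forms in a single view.

The values on a line are linear combinations of $\nu$ of them. So (2.1) shows that there are $T^{O(1)}$ views, each of dimension $O(\log T)$. Let $\mathcal C$ be their union and let $p=|\mathcal C|=T^{O(1)}$. Put $\chi_c(x)=(-1)^{c(x)}$ and

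$$\mathcal U=\mathrm{span}\{\chi_c:c\in\mathcal C\}.$$

By Fourier expansion, every local function belongs to $\mathcal U$.

**Definition 2.2.** A *moment matrix* is a matrix $Y\in\mathcal E_p$, indexed by $\mathcal C$, whose entry $Y_{cc'}$ depends only on $c+c'$.

A moment matrix defines a linear functional on the span of all products of two elements of $\mathcal U$, by $\mathcal L(\chi_{c+c'})=Y_{cc'}$. It satisfies

$$
\mathcal L(1)=1,\qquad\mathcal L(u^2)\ge0\quad(u\in\mathcal U). \tag{2.2}
$$

In particular $\mathcal L(g)\ge0$ for every nonnegative local $g$, because $\sqrt g$ is local too.

Let $g_t$ be the indicator of $x_t\ne1-x_{a(t)}x_{b(t)}$, and define the real function

$$
\phi=(1-x_T)+\sum_{t=1}^Tg_t=\sum_{c\in\mathcal C}\phi_c\chi_c .
$$

The coefficients $\phi_c$ are multiples of $1/8$, and $|\phi_c|\le T+1$. For $Y\in S^p$ we write $\phi[Y]=\sum_c\phi_cY_{c0}$. For a moment matrix, $\phi[Y]=\mathcal L(\phi)$.

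### 2.2. A MEMORY THAT NONEXPANSIVE MAPS CAN READ

Let $D=\lceil\log(T+1)\rceil$, and let $k$ be the least positive even integer with $2^k\ge128kDT$. Then $k=O(\log T)$. A *memory* is a vector $x$ over $\mathbb F_2$ indexed by the binary words of length $D$, which we identify with $0,\dots,2^D-1$.

For $Z=(Z_1,\dots,Z_D)$ with $Z_j\in\mathbb F_2^{k\times2k}$, we attach a *hash* $h_v=h_v(x,Z)\in\mathbb F_2^k$ to each word $v$ of length at most $D$:

$$
h_v=(x_v,0,\dots,0)^T\quad(|v|=D),\qquad h_v=Z_j\begin{pmatrix}h_{v0}\\h_{v1}\end{pmatrix}\quad(|v|=j-1<D). \tag{2.3}
$$

Each $h_v$ is linear in $x$. It is independent of $Z_1,\dots,Z_{|v|}$ and linear in each remaining $Z_j$ separately.

The *register* is a bit string

$$R=(R_0,R_1,\dots,R_D,\alpha,\beta),$$

where $R_0$ has $k$ bits, each other $R_j$ has two halves of $k$ bits numbered $0$ and $1$, and $\alpha,\beta$ are single bits. Its length $r=k+2kD+2$ is even. We work in $\mathbb R^M$, with coordinates indexed by all pairs $(Z,R)$, so that

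$$M=2^{2k^2D+r}=2^{O(\log^3T)}.$$

A function $Z\mapsto R(Z)$ is represented by the unit vector

$$
\psi_R=2^{-k^2D}\sum_Ze_{(Z,R(Z))}.
$$

**Definition 2.3.** Choose a column $z$ of some $Z_j$, a *source* consisting of $k$ register bits, and a *target* register bit outside the source. Let $H$ be the transform of the bits of $z$ together with all register bits outside the source, which makes $r$ bits in total. Let $\tau$ equal $M^{-1/2}$ on the coordinates whose target bit is $1$, and $0$ elsewhere. The corresponding *read* is the map $y\mapsto H\sigma_\tau(Hy)$.

Every read is odd and nonexpansive, and its threshold satisfies $\|\tau\|^2=1/2$. Lemma 4.6 will show that, up to a small error, a read extracts one bit of the children of $v$ from $h_v$.

## 3. THE GENERIC REDUCTIONS

### 3.1. REDUCTION TO THE NCM PROBLEM

Let $N=p+2p^2$. Regard $X\in\mathcal E_N$ as the Gram matrix of unit vectors $v_c$ and $v^\pm_{cc'}$, with $c,c'\in\mathcal C$. Let $Y$ be the block of $X$ that belongs to the $v_c$. The quantity

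$$
\Pi(X)=\sum_{c,c'}\|v^+_{cc'}-v^-_{cc'}-v_c-v_{c'}\|^2+\sum_{c+c'=d+d'}\|v^+_{cc'}+v^-_{cc'}-v^+_{dd'}-v^-_{dd'}\|^2
$$

expands into a linear form in $X$. With $\lambda=6p(T+1)$, let $\Gamma\in S^N$ be the coefficient matrix in

$$
\Gamma\bullet X=\phi[Y]+\lambda^2\Pi(X). \tag{3.1}
$$

The entries of $16\Gamma$ are integers of magnitude $T^{O(1)}$. Let $\Gamma'$ be the off-diagonal part of $\Gamma$, and put

$$
G_0=E-4N^2\Gamma',\qquad\Delta=N^2+16N^4\|\Gamma'\|_F^2-8N^2\,\mathrm{Tr}\,\Gamma .
$$

Let $s$ be the least power of $2$ that is at least $N$, $8(|\Delta|+1)$ and every $|(G_0)_{ij}|$. Using Lemma 1.5, define the block matrices

$$
\iota(X)=\big[X_{ij}U_i^TU_j\big]_{i,j=1}^N,\qquad G=\iota(G_0). \tag{3.2}
$$

The matrix $G$ has order $n=Ns^2=T^{O(1)}$, unit diagonal, and entries in $[-1,1]$ of $O(\log n)$ bits.

The construction needs only space $O(\log T)$. An element of $\mathcal C$ has a name of $O(\log T)$ bits, namely a view and a subset of $O(\log T)$ generators. Each of its $T$ coefficients can be recomputed from this name by Lagrange interpolation. We can therefore discard repeated names and test $c+c'=d+d'$ in logarithmic space. The remaining arithmetic involves numbers of $O(\log T)$ bits.

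### 3.2. REDUCTION TO A STRONGLY CONVEX PROBLEM

Figure 1 describes a sequence of maps on $\mathbb R^M$. Each instruction "add" is an addition over $\mathbb F_2$ in the index $(Z,R)$, so it permutes the coordinates. Let $e$ be the unit vector with index $(0,0)$.

---

**Nonexpansive Simulation of a Circuit**

**Procedure** $\mathrm{Fetch}(i,\gamma)$, for a word $i=i_1\cdots i_D$ and $\gamma\in\{\alpha,\beta\}$:

1. For $j=1,\dots,D$ and $l=1,\dots,2k$, apply the read whose column is column $l$ of $Z_j$ and whose target is bit $l$ of $R_j$. Its source is $R_0$ if $j=1$, and half $i_{j-1}$ of $R_{j-1}$ otherwise.
2. Add the first bit of half $i_D$ of $R_D$ to $\gamma$.
3. Repeat the reads of step 1 in reverse order.

**begin**

1. Start from $e$ and transform all bits of $Z$.
2. **For** $t=1,\dots,T-1,T,T-1,\dots,1$ **do**
   * $\mathrm{Fetch}(a(t),\alpha)$; $\mathrm{Fetch}(b(t),\beta)$;
   * if $t<T$, add $(1-\alpha\beta)\,h_\emptyset(\mathbf 1_t,Z)$ to $R_0$, where $\mathbf 1_t$ is the memory with a single $1$ at $t$;
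   * if $t=T$, multiply each coordinate by $(-1)^{\alpha\beta}$;
   * $\mathrm{Fetch}(a(t),\alpha)$; $\mathrm{Fetch}(b(t),\beta)$.
3. Transform all bits of $Z$.

**end**

---

FIGURE 1. Simulation by orthogonal maps and threshold maps.

The number of reads is

$$\Lambda=16kD(2T-1)=O(T\log^2T).$$

Collecting the linear maps between consecutive thresholds, we write the simulation as

$$
y_0=O_0e,\qquad y_{j+1}=O_{j+1}\sigma_{\tau_j}(y_j)\quad(0\le j<\Lambda). \tag{3.3}
$$

Each $O_j$ is a product of at most three rational transforms or signed permutation matrices.

Now fix an integer $K$ with $2\le K\le\Lambda$, and put $\rho=1-1/K$ and $J=\Lambda+K-1$. Continue (3.3) with $\tau_j=0$ and $O_{j+1}=E$ for $j\ge\Lambda$. Define the stacked vectors

$$
\bar y=(\rho^jy_j)_{j=0}^J,\qquad\bar\tau=(\rho^j\tau_j)_{j=0}^J,\qquad\bar q=(y_0,0,\dots,0).
$$

Let $B$ be the block shift given by $(Bv)_0=0$ and $(Bv)_{j+1}=O_{j+1}v_j$. Then $\|B\|_2\le1$, and

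$$
\bar y=\rho B\sigma_{\bar\tau}(\bar y)+\bar q. \tag{3.4}
$$

For $\xi=(\xi_1,\xi_2,\xi_3,\xi_4)\in\mathbb R^n$, with $n=4M(J+1)$, put

$$
u=\xi_1-\xi_2,\quad w=\xi_1+\xi_2,\quad c=\tfrac12(\xi_4-\xi_3),\quad d=\tfrac12(\xi_3+\xi_4),\quad g=u+c-\rho B(u-c),
$$

and define

$$
\Phi(\xi)=4(\xi_1^T\xi_3+\xi_2^T\xi_4)+\tfrac2K\xi_1^T\xi_2+17K\big(\|d-\bar\tau\|^2+\|g-\bar q\|^2\big). \tag{3.5}
$$

Our instance is

$$
\min_{X\succeq0}\ \Phi(X_{11},\dots,X_{nn})+\sum_{i\ne j}X_{ij}^2 . \tag{3.6}
$$

Up to an additive constant, it has the form $(P)$ with $m=0$. Its data involve $B$, $\bar\tau$ and $\bar q$, but not $\bar y$. They can be written in space $O(\log^3T)$. Indeed, an entry of $O_j$ is a sum of at most $M^2$ explicit dyadic numbers of $O(\log M)$ bits, and the numerator and denominator of $\rho^j$ are computable in space $O(\log^2T)$.

## 4. ANALYSIS OF THE REDUCTIONS

### 4.1. THE NCM PROBLEM

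Let $B_i$ be the indicator of $x_i\ne x_i^*$. For a walk $\omega$, let $A_t^\omega$ be the indicator that $f_t(x;\cdot)$ and $f_t(x^*;\cdot)$ agree at every vertex of $\omega$. Let $A_t$ be the average of $A_t^\omega$ over all walks. The first lemma says that, under any moment matrix, agreement along a walk almost excludes a wrong input to the next gate.

**Lemma 4.1.** *For every moment matrix, every $1\le t\le T$ and $i\in\{a(t),b(t)\}$,*
$$\mathcal L(B_iA_{t-1})\le\frac1{4T}.$$

*Proof.* By (2.2), $\|u\|=\mathcal L(u^2)^{1/2}$ is a Euclidean seminorm on $\mathcal U$. Let $I_z$ be the indicator of $f_{t-1}(x;z)=f_{t-1}(x^*;z)$. Since $i\le t-1$, we have $B_i=1-I_i$.

Let $\mathcal W$ be the span of the products $B_iI_{z_1}\cdots I_{z_j}$, where $0\le j\le\ell+2$ and $(z_1,\dots,z_j)$ is an initial segment of a walk. Let $u\in\mathcal W$, and let $g\ge0$ be a function of the indicators $I_z$ on one line. Then $\sqrt g\,u$ is a sum of local functions, so

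$$
\mathcal L(gu^2)\ge0. \tag{4.1}
$$

Taking $g=1-I_z$ gives

$$
\|I_zu\|\le\|u\|. \tag{4.2}
$$

Next, let $z$ lie on a line $L$. The function $I_z+\nu/q-\operatorname{avg}_{z'\in L}I_{z'}$ is nonnegative. This is clear if $I_z=1$. If $I_z=0$, the two polynomials differ on $L$, so they agree at fewer than $\nu$ of its $q$ points.

Let $F_j$ be the average of $I_z$ over the points $z$ that agree with $i$ in the last $\ell-j$ coordinates. Then $F_{j-1}+\nu/q-F_j$ is an average of the nonnegative functions just described. Apply (4.1) and sum over $j=1,\dots,\ell$. Since $F_0u=I_iu=0$, we obtain

$$
\operatorname{avg}_z\|I_zu\|^2=\mathcal L(F_\ell u^2)\le\frac{\ell\nu}q\|u\|^2\le\frac{\|u\|^2}{4\nu^2}. \tag{4.3}
$$

For $0\le j\le\ell+2$, define $w_j(z)\in\mathcal W$ by

$$w_0(z)=B_i,\qquad w_{j+1}(z)=I_z\sum_{z'}P_{zz'}w_j(z').$$

Write $\bar w=\operatorname{avg}_zw(z)$ and $\|w\|_*^2=\operatorname{avg}_z\|w(z)\|^2$, so that $\|w\|_*^2=\|\bar w\|^2+\|w-\bar w\|_*^2$. We have

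$$
w_{j+1}(z)=I_z\bar w_j+I_z\big(P(w_j-\bar w_j)\big)(z).
$$

We bound the first term by (4.3). For the second we use (4.2) and the spectral bound on $P$, which holds for functions with values in a Euclidean space by taking coordinates. This gives

$$
\|w_{j+1}\|_*\le\frac{\|\bar w_j\|}{2\nu}+\frac{\|w_j-\bar w_j\|_*}{2\nu}\le\frac{\|w_j\|_*}\nu .
$$

Finally, $\|w_0\|_*^2=\mathcal L(B_i)\le1$ and $\bar w_{\ell+2}=B_iA_{t-1}$. By the Cauchy–Schwarz inequality,
$$\mathcal L(B_iA_{t-1})\le\|\bar w_{\ell+2}\|\le\nu^{-\ell-2}\le\frac1{4T}.\qquad\square$$

**Lemma 4.2.** *If the output is $1$, some moment matrix has $\phi[Y]=0$. If the output is $0$, every moment matrix has $\phi[Y]\ge1/2$.*

*Proof.* In the first case take $Y_{cc'}=\chi_c(x^*)\chi_{c'}(x^*)$.

Now let $x_T^*=0$. Put $\hat A_t^\omega=A_t^\omega$ for $t<T$, and $\hat A_T^\omega=1-x_T$. For each $t$ and $\omega$, the function

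$$
\hat A^\omega_t+g_t+(B_{a(t)}+B_{b(t)})A^\omega_{t-1}-A^\omega_{t-1}
$$

is local. It is also nonnegative: if $A_{t-1}^\omega=1$ and $g_t=B_{a(t)}=B_{b(t)}=0$, then $x_t=x_t^*$, and hence $\hat A_t^\omega=1$.

Apply $\mathcal L$, average over $\omega$ and sum over $t$. Since $A_0=1$, Lemma 4.1 gives

$$
1\le\mathcal L(1-x_T)+\sum_t\mathcal L(g_t)+\frac{2T}{4T}=\phi[Y]+\frac12 .\qquad\square
$$

We next remove all constraints except the unit diagonal.

**Lemma 4.3.** *The minimum of $\Gamma\bullet X$ over $\mathcal E_N$ is at most $0$ if the output is $1$, and at least $1/4$ if the output is $0$.*

*Proof.* Let $Y$ be a moment matrix with Gram vectors $v_c$, and let $v$ be a unit vector orthogonal to all of them. The vectors

$$
v^\pm_{cc'}=\sqrt{(1-Y_{cc'})/2}\;v\pm\tfrac12(v_c+v_{c'})
$$

have unit length and give $\Pi(X)=0$. The first claim now follows from Lemma 4.2.

Let the output be $0$, let $X\in\mathcal E_N$, and write $\Pi(X)=\zeta^2$ with $\zeta\ge0$. Every residual vector in $\Pi$ has length at most $\zeta$. If two vectors of length at most $2$ are within distance $\zeta$, their squared lengths differ by at most $4\zeta$. Also,

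$$
\|v_c+v_{c'}\|^2=2+2Y_{cc'},\qquad\|v^+_{cc'}-v^-_{cc'}\|^2+\|v^+_{cc'}+v^-_{cc'}\|^2=4 .
$$

Three such comparisons give $|Y_{cc'}-Y_{dd'}|\le6\zeta$ whenever $c+c'=d+d'$.

Group the entries of $Y$ by the sum of their indices. Form $Y'$ by replacing all entries in each group by one representative, using $Y_{c0}$ when the sum $c$ lies in $\mathcal C$. Then $\phi[Y']=\phi[Y]$ and $\|Y'-Y\|_2\le\theta:=6p\zeta$. The group with sum $0$ is exactly the diagonal, so $(Y'+\theta E)/(1+\theta)$ is a moment matrix.

Lemma 4.2 gives $\phi[Y]+\theta\phi_0\ge1/2$, and hence $\phi[Y]\ge1/2-\lambda\zeta$. By (3.1),
$$\Gamma\bullet X\ge\tfrac12-\lambda\zeta+\lambda^2\zeta^2\ge\tfrac14.\qquad\square$$

**Theorem 4.4.** *Let the input consist of an integer $d_0$ and a rational matrix $G\in S^n$ with unit diagonal and entries in $[-1,1]$ of $O(\log n)$ bits. Distinguishing*

$$
\operatorname{dist}(G,\mathcal E_n)\le d_0\qquad\text{from}\qquad\operatorname{dist}(G,\mathcal E_n)\ge d_0+3
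$$

*is P-complete under logarithmic-space reductions. Consequently, it is P-hard to find any matrix within Frobenius distance $1$ of the correlation matrix nearest to such a $G$.*

*Proof.* The ellipsoid method approximates both the distance and the minimizer in polynomial time [13]. For hardness we use Theorem 1.3(I) and the matrix (3.2).

For $X\in\mathcal E_N$ we have $\|X-E\|_F^2\le N^2$ and

$$
\|X-G_0\|_F^2=\|X-E\|_F^2+8N^2\,\Gamma\bullet X+\Delta-N^2 .
$$

By Lemma 4.3, $\operatorname{dist}(G_0,\mathcal E_N)^2$ is at most $\Delta$ if the output is $1$, and at least $\Delta+1$ if the output is $0$.

We claim that

$$
\operatorname{dist}(G,\mathcal E_n)=s\operatorname{dist}(G_0,\mathcal E_N). \tag{4.4}
$$

The matrix $\iota(X)$ is orthogonally similar to $X\otimes E$. So $\iota$ multiplies Frobenius norms by $s$, and it maps $\mathcal E_N$ into $\mathcal E_n$. This proves "$\le$".

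For a matrix $\hat X\in S^n$ with blocks $\hat X_{ij}$, put $\pi(\hat X)_{ij}=s^{-2}\,\mathrm{Tr}(U_i\hat X_{ij}U_j^T)$. The block traces of a positive semidefinite matrix form a positive semidefinite matrix, so $\pi$ maps $\mathcal E_n$ into $\mathcal E_N$. Since $\pi=s^{-2}\iota^*$, the map $\pi$ has norm $1/s$ and $\pi(G)=G_0$. This proves "$\ge$".

If $\Delta<0$, the output must be $0$, and we take $d_0=-3$. Otherwise we take $d_0=\lceil s\sqrt\Delta\rceil$. The required gap follows from (4.4) and

$$
s\big(\sqrt{\Delta+1}-\sqrt\Delta\big)\ge\frac s{2\sqrt{\Delta+1}}\ge4 .
$$

Finally, if $\|X-X^*\|_F\le1$, then $\|X-G\|_F$ is within $1$ of the true distance, which separates the two cases. $\square$

**Corollary 4.5.** *Suppose that $\mathrm P\ne\mathrm{NC}$.*

(I) *No method with $(\log(n/\varepsilon))^{O(1)}$ parallelizable iterations finds the NCM within distance $\varepsilon$ for all matrices $G$ as in Theorem 4.4.*

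(II) *No parallel algorithm with polynomial work approximates*
$$\max\{A\bullet X:\ X\succeq0,\ X_{ii}\le1\ \text{for all }i\},\qquad A\succeq0,$$
*within a factor $1+\varepsilon$ in time polylogarithmic in the input length and in $1/\varepsilon$.*

*Proof.* For (I), take $\varepsilon=1$. For (II), take $A=aE-16\Gamma$, where $a=16\sum_{i,j}|\Gamma_{ij}|=T^{O(1)}$. Then $A\succeq0$, and the maximum is attained in $\mathcal E_N$. By Lemma 4.3 it is either at least $aN$ or at most $aN-4$. An inverse-polynomial $\varepsilon$ separates these cases. $\square$

The difficulty in (I) does not lie in finding a starting point. With $\mu=2n$, the pair $X=E$, $S=(1+\mu)E-G$ is strictly primal-dual feasible. It satisfies $\|E-(XS/\mu)^{1/2}\|_F\le\|G-E\|_F/\mu\le1/2$, which is the proximity condition of [2].

### 4.2. THE CONDITION NUMBER

The next lemma rests on a dichotomy. After the transform, a coefficient $0$ produces a few large coordinates and a coefficient $1$ produces many small ones. The threshold map tells them apart.

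**Lemma 4.6.** *Consider a read with column $z$, and write $Z=(z,Z')$. Suppose that $R(z,Z')$ is affine in $z$ for every $Z'$, and that the source contains $c(Z')+s(Z')z$ with $s(Z')\in\mathbb F_2$. Let $R^+$ be obtained from $R$ by adding $s(Z')$ to the target. Then*

$$
\|H\sigma_\tau(H\psi_R)-\psi_{R^+}\|\le2^{1-k}.
$$

*Proof.* Fix $Z'$ and write $c=c(Z')$ and $s=s(Z')$. Let $w(z)$ be the part of the register outside the source. The coordinate of $H\psi_R$ with column $\hat z$, source $v$ and remaining register bits $\hat w$ is

$$
M^{-1/2}\sum_{z:\ c+sz=v}(-1)^{\hat z\cdot z+\hat w\cdot w(z)}. \tag{4.5}
$$

The same coordinate of $H\psi_{R^+}$ is (4.5) multiplied by $(-1)^{sb}$, where $b$ is the target bit of $\hat w$. There are three cases.

* If $b=0$, the threshold is zero, and $\sigma_\tau$ leaves the coordinate unchanged, as required.
* If $b=1$ and $s=1$, the sum has one term. The coordinate is $\pm M^{-1/2}$, and $\sigma_\tau$ reverses its sign, as required.
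* If $b=1$ and $s=0$, the sum is empty or runs over all of $\mathbb F_2^k$ with an affine exponent. The coordinate is $0$ or $\pm2^kM^{-1/2}$, and $\sigma_\tau$ multiplies it by $1-2^{1-k}$ instead of $1$.

Hence $\|\sigma_\tau(H\psi_R)-H\psi_{R^+}\|\le2^{1-k}\|H\psi_R\|=2^{1-k}$. Applying $H$ proves the lemma. $\square$

**Lemma 4.7.** *All $y_j$ have norm at most $1$, and*
$$\|y_\Lambda-(2x_T^*-1)e\|\le\tfrac12 .$$

*Proof.* Every map in Figure 1 is odd and nonexpansive, which gives the first claim. For the second, consider the *ideal run*, in which each read takes $\pm\psi_R$ exactly to $\pm\psi_{R^+}$.

Suppose that a fetch of $i$ begins with $R_0=h_\emptyset(x,Z)$, with $R_1=\dots=R_D=0$, and with $\alpha,\beta$ independent of $Z$. We check by induction that Lemma 4.6 applies to each of its reads.

At any moment, each register bit is a constant or a bit of some hash, so it is affine in every single column. At level $j$ the source contains $h_v$, with $v=i_1\cdots i_{j-1}$. If $z$ is column $l$ of $Z_j$, then (2.3) gives $h_v=c+sz$. Here $s$ is bit $l$ of $(h_{v0};h_{v1})$, and neither $c$ nor $s$ depends on $z$.

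Thus step 1 fills $R_j$ with $(h_{v0};h_{v1})$, step 2 adds $x_i$ to $\gamma$, and step 3 clears $R_D,\dots,R_1$. The net effect of the fetch is to add $x_i$ to $\gamma$.

The ideal run enters the loop with the zero register, which represents the zero memory. A round with $t<T$ adds $1-x_{a(t)}x_{b(t)}$ to $x_t$, because $h_\emptyset$ is linear in $x$. It then clears $\alpha$ and $\beta$, because $a(t),b(t)\neq t$. So the increasing rounds store $x_1^*,\dots,x^*_{T-1}$, round $T$ multiplies the vector by $2x_T^*-1$, and the decreasing rounds erase the memory. The ideal run ends at $(2x_T^*-1)e$.

By nonexpansiveness and Lemma 4.6, each read increases the distance between the true and ideal runs by at most $2^{1-k}$. The other maps preserve it. The final distance is at most $\Lambda2^{1-k}\le64kDT/2^k\le1/2$. $\square$

We now show that (3.5) is strongly convex and that its minimizer contains the whole run.

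**Lemma 4.8.** *The homogeneous quadratic part $\Phi_2$ of $\Phi$ satisfies*

$$
\frac1{2K}\|\xi\|^2\le\Phi_2(\xi)\le150K\|\xi\|^2 .
$$

*The minimizer $\xi^*$ of $\Phi$ over $\xi\ge0$ has $u=\bar y-\mathrm{clip}_{\bar\tau}(\bar y)$ and $\|\xi^*\|^2\le3K$.*

*Proof.* Substitution gives

$$
\|\xi\|^2=\tfrac12\big(\|u\|^2+\|w\|^2\big)+2\big(\|c\|^2+\|d\|^2\big),
$$

$$
\Phi_2=4w^Td-4u^Tc+\frac{\|w\|^2-\|u\|^2}{2K}+17K\big(\|d\|^2+\|g\|^2\big).
$$

We have $u+c=\rho B(u-c)+(1-\rho)Kg$. Convexity of the squared norm yields $\|u+c\|^2\le\rho\|u-c\|^2+K\|g\|^2$, that is,

$$
-2(1+\rho)u^Tc\ge\frac{\|u\|^2+\|c\|^2}K-K\|g\|^2 .
$$

Multiplying by $2/(1+\rho)\in[1,2]$ gives $-4u^Tc\ge(\|u\|^2+\|c\|^2)/K-2K\|g\|^2$. Also $4w^Td\ge-\|w\|^2/(4K)-16K\|d\|^2$. Therefore

$$
\Phi_2\ge\frac{\|u\|^2}{2K}+\frac{\|w\|^2}{4K}+\frac{\|c\|^2}K+K\|d\|^2\ge\frac{\|\xi\|^2}{2K}.
$$

For the upper bound, the bilinear terms of (3.5) are at most $3\|\xi\|^2$. Moreover, $\|d\|^2\le\|\xi\|^2/2$ and $\|g\|^2\le4(\|u\|^2+\|c\|^2)\le8\|\xi\|^2$. The total is at most $(3+144.5K)\|\xi\|^2\le150K\|\xi\|^2$.

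Every term of $\Phi$ is nonnegative when $\xi\ge0$. Put $c=\mathrm{clip}_{\bar\tau}(\bar y)$ and $u=\bar y-c$, and define

$$
\xi^*=\big(\max(u,0),\ \max(-u,0),\ \bar\tau-c,\ \bar\tau+c\big)\ge0 .
$$

The three bilinear terms vanish at $\xi^*$, and $d=\bar\tau$. Since $u-c=\sigma_{\bar\tau}(\bar y)$, equation (3.4) gives $g=\bar q$. So $\Phi(\xi^*)=0$, and $\xi^*$ is the unique minimizer. Using $\|y_j\|\le1$ and $\|\tau_j\|^2\le1/2$, we obtain

$$
\|\xi^*\|^2=\|u\|^2+2\|c\|^2+2\|\bar\tau\|^2\le\|\bar y\|^2+4\|\bar\tau\|^2\le3\sum_{j\ge0}\rho^{2j}\le3K.\qquad\square
$$

**Theorem 4.9.** *There are a function $\Lambda=\Lambda(T)=O(T\log^2T)$ and an algorithm, running in space $O(\log^3T)$, with the following properties. Given a circuit with $T$ gates and an integer $2\le K\le\Lambda$, it produces a rational instance of $(P)$ with $m=0$ and $n=2^{O(\log^3T)}$, together with a diagonal matrix $W$ with entries $0,\pm1$, such that:*

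(I) *The spectrum of $\mathcal Q$ lies in $[1/K,300K]$, so $\kappa\le300K^2$.*

(II) *Let $\varepsilon=4^{-\Lambda/K}/20$. For every $X\in S^n$ with $\|X-X^*\|_F\le\varepsilon\|X^*\|_F$, the output is $1$ if and only if $W\bullet X>0$.*

*In particular, $\sqrt\kappa\log(1/\varepsilon)=O(T\log^2T)$ for every such $K$. The same statement holds for quadratic minimization over the nonnegative orthant.*

*Proof.* Take the instance (3.6). The off-diagonal entries contribute the eigenvalue $2$, so (I) follows from Lemma 4.8. A positive semidefinite matrix has a nonnegative diagonal, and hence $X^*=\mathrm{diag}(\xi^*)$.

Define $W$ by $W\bullet X=\sum_{j=\Lambda}^Je^Tu_j$, where $u_j$ is block $j$ of the vector $u$ formed from the diagonal of $X$. Then $\|W\|_F=\sqrt{2K}$. For $j\ge\Lambda$ the threshold is zero, so $u_j=\rho^jy_\Lambda$ at the minimizer. By Lemma 4.7 and $\rho^K\ge1/4$,

$$
(2x_T^*-1)\,W\bullet X^*\ge\frac K2\rho^{\Lambda+K}\ge\frac K8\,4^{-\Lambda/K}.
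$$

On the other hand,

$$
|W\bullet(X-X^*)|\le\sqrt{2K}\,\varepsilon\sqrt{3K}=\frac{\sqrt6}{20}K\,4^{-\Lambda/K}<\frac K8\,4^{-\Lambda/K}.
$$

This proves (II). For the orthant, use $\Phi$ itself. $\square$

**Corollary 4.10.** *Let $0<\eta<1/2$. Consider instances of $(P)$ of bit length $L$ with $m=0$, supplied with positive lower and upper bounds of ratio $\kappa$ on the spectrum of $\mathcal Q$. Suppose that a parallel algorithm finds $X$ with $\|X-X^*\|_F\le\|X^*\|_F/80$, using work $(\kappa L)^{O(1)}$ and time*

$$
\kappa^{1/2-\eta}(\log L)^{O(1)}.
$$

*Then every circuit with $T$ gates can be evaluated in parallel time $O(T^{1-\eta})$ with work $2^{O(\log^3T)}$. The conclusion also holds if the algorithm solves only problems over the nonnegative orthant.*

*Proof.* Apply Theorem 4.9 with $K=\Lambda$. Then $\varepsilon=1/80$, $\kappa=O(T^2\log^4T)$ and $L=2^{O(\log^3T)}$. By Theorem 1.3(II), the instance is built in time $O(\log^6T)$. Solving it takes time $T^{1-2\eta}(\log T)^{O(1)}$, and the sign of $W\bullet X$ is found in time $(\log T)^{O(1)}$. Each stage uses work $2^{O(\log^3T)}$. $\square$

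## 5. CONCLUSIONS

The NCM problem is P-complete even with bounded data and constant absolute error. Unless $\mathrm P=\mathrm{NC}$, no search direction with parallelizable iterations can turn the bound of [2] into a polylogarithmic one. For strongly convex problems without equality constraints, accelerated gradient methods already have the best exponent of $\kappa$ among the algorithms of Corollary 4.10, unless circuit evaluation admits a polynomial parallel speed-up with quasi-polynomial work.

The reductions are unconditional, while the resulting lower bounds depend on these hypotheses. Our results do not determine the best exponent of $n$ for NCM problems with bounded entries. We also do not know whether the order of the instances in Theorem 4.9 can be made polynomial while keeping the sharp dependence on $\kappa$.
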